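# Random Clipping and the Optimal Variance of Low-Precision Gradients in Distributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision gradient is commonly sent as one scale factor and $d$ integers of $b$ bits. The standard unbiased quantizer for this format has worst-case relative variance of order $\sqrt d/2^b$. Yu, Wu and Huang (2019) proposed to reduce the error by clipping, at the price of a bias. We determine the best that any quantizer can do in this format. For all $d$ and $b$, the optimal variance is within $1$ of $\log\sqrt d/(b+c)$, where $c=c(b)\in[0.8,1.9]$ is explicit. The upper bound comes from clipping at a log-uniformly random level, which can be made exactly unbiased. When $N$ workers share a scale factor so that a server can add their integers, the same formula holds within $2$, with $b+\log N$ in place of $b$. When $b$ is proportional to $\log d$, the optimal variance converges to the integer $\lfloor \log\sqrt d/b\rfloor$, away from the jumps of this function. We apply these results to low-precision SVRG and its acceleration.

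## 1 INTRODUCTION

In data-parallel training, $N$ workers exchange gradients at every iteration, and this exchange can cost more than computing them. A common remedy is to send each gradient as a scale factor $\delta$ and a vector of $b$-bit integers [1, 2, 3]. This format has fixed length and is decoded by a multiplication. If the workers share $\delta$, a server can add their gradients in integer arithmetic.

The usual encoder takes $\delta$ proportional to the largest coordinate and rounds stochastically. One large coordinate then makes the grid too coarse for all the others. Yu, Wu and Huang [1] shrink $\delta$ by a clipping parameter $\lambda\le1$, which gives a finer grid and a bias. They show that their algorithms LPC-SVRG and ALPC-SVRG keep the full-precision rates with $O(\log\sqrt d)$ bits. The accelerated algorithm obtains the unbiased estimate it needs from a second, unquantized mini-batch, a device they call *double sampling*.

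Their analysis does not say how much clipping can gain. We ask: **over all rules for choosing the scale factor and the integers, what is the smallest variance under each of their three communication schemes?**

**Contribution.** The quantizers are intended for the composite problem

$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x),\qquad f=\frac1n\sum_{a=1}^nf_a, \tag{1}$$

with smooth $f_a$ and convex $h$. Our results are as follows.

(1) No fixed clipping parameter removes the polynomial dependence on $d$. A random one reduces the variance from order $\sqrt d/2^b$ to $O(1+\log d/b)$, without bias.

(2) We determine the optimal variance of all three schemes up to an additive constant, for every $d$, $b$ and $N$. Under integer summation, doubling $N$ is worth one bit. For a single vector, allowing bias gains nothing over shrinking the best unbiased quantizer.

(3) When $b$ is proportional to $\log d$, we find the exact limit. It is a staircase, whose last step is at the $\log\sqrt d$ bits of [1].

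(4) The rates of [1] hold, up to constants and without double sampling, with $\varepsilon\log d$ bits for any fixed $\varepsilon>0$. Under broadcast they hold with two bits once $N\ge\ln d$.

## 2 RELATED WORK

**Integer quantization.** With $q$ positive levels, QSGD [2] has relative variance at most $\min\{d/q^2,\sqrt d/q\}$. TernGrad [3] uses $q=1$ with heuristic clipping. IntSGD [4] and Global-QSGD [5] share the scale among the workers. To our knowledge, all previous worst-case variance bounds for unbiased quantizers in this format are polynomial in $d$ at fixed $b$ and $N$. The dimension-free training bounds of [6] rely on additional $\ell_1$ assumptions.

**Clipping and debiasing.** Sakr et al. [7] choose a deterministic clipping level to minimize the squared error. Sampling and reweighting the parts of a decomposition is a standard way to remove bias [8, 9]. EDEN [10] makes deterministic rounding unbiased through rotation invariance, and scale invariance plays that role here. Our treatment of outliers uses $\ell_1$ sampling, as in [12]. Our merging step is a variant of the correlated rounding of [11].

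**Geometry of codebooks.** The link between unbiased quantizers and convex hulls is from vqSGD [13]. Zadeh and Constantinides [14] study the worst-case angle between a vector and a product codebook. The harmonic test vector in our lower bound is classical and serves the same purpose in their work. Theorem 4 adapts a lemma of Goemans on geometric sequences of integer combinations, reported in [15].

**Other formats.** Entropy coding [2], random rotations [10, 16, 17] and nonuniform levels [18] reach constant variance with few bits by changing the decoder. Our lower bounds do not apply to them, and we do not claim to improve on them. If a vector is cut into buckets with one scale each, our results apply with $d$ equal to the bucket length.

Our work keeps the integer format and its decoder, and optimizes over all encoders.

## 3 PRELIMINARY

### 3.1 Low-Precision Representation and Quantization

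Let $b\ge2$ and $q=2^{b-1}-1$. For an integer $K\ge1$, let

$$\mathcal C_K=\{\delta k:\ \delta\ge0,\ k\in\{-K,\dots,K\}^d\}.$$

A *quantizer* is a randomized map from $u\in\mathbb R^d$ to $Y\in\mathcal C_q$. It is *unbiased with variance $\omega$* if $\mathbf EY=u$ and $\mathbf E\|Y-u\|^2\le\omega\|u\|^2$ for all $u$. Let $\omega_1$ be the infimum of the achievable $\omega$.

The codebook of [1] also contains the integer $-2^{b-1}$. Our algorithms do not use it, and allowing it only replaces $q$ by $q+1$ in the lower bounds. As in [1], floating-point scalars are treated as exact.

### 3.2 Data-Parallel Network

Worker $i$ holds $u^i\in\mathbb R^d$. Put

$$\bar u=\frac1N\sum_iu^i,\qquad \sigma^2=\frac1N\sum_i\|u^i\|^2.$$

A protocol is *unbiased with variance $\omega$* if its output satisfies $\mathbf E\tilde u=\bar u$ and $\mathbf E\|\tilde u-\bar u\|^2\le\omega\sigma^2$ for all inputs. We consider the three schemes of [1].

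**(a) Broadcast.** Each worker applies an unbiased quantizer of finite variance to its own vector, and $\tilde u$ is the average.

**(b) Parameter-server without re-quantizing.** The parties agree on a scale $\delta$. Worker $i$ sends $c^i\in\{-q,\dots,q\}^d$, and $\tilde u=\frac\delta N\sum_ic^i\in\mathcal C_{Nq}$.

**(c) Parameter-server with re-quantizing.** The workers act as in (b), and the server returns a vector $\tilde u\in\mathcal C_q$. Unlike [1], we let the server attach a new scale to it.

The optimal variances are denoted by $\omega_{\rm(a)},\omega_{\rm(b)},\omega_{\rm(c)}$. Our lower bounds for (b) and (c) allow unlimited coordination. Our algorithms coordinate through $O(1)$ scalars per worker.

### 3.3 Notation

The norm $\|\cdot\|$ is Euclidean, $\log$ has base $2$, and scalar maps act on vectors coordinatewise. Stochastic rounding to a neighboring integer, done independently for each coordinate and worker, is written $\mathrm{SR}$. It satisfies

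$$\mathbf E\,\mathrm{SR}(a)=a,\qquad \mathbf E|\mathrm{SR}(a)|=|a|,\qquad \operatorname{Var}\mathrm{SR}(a)\le\min\{\tfrac14,|a|\}. \tag{2}$$

Rounding to the nearest integer followed by clipping at $\pm K$ is

$$R_K(a)=\operatorname{sign}(a)\sum_{l=1}^K\mathbf 1\big[|a|\ge l-\tfrac12\big].$$

Our bounds are expressed through

$$W_K=\sum_{l=1}^K\frac1{l-1/2},\qquad \Lambda_K=\frac{\ln\sqrt d}{W_K}.$$

The difference $W_K-\ln K$ decreases from $2$ to $1.96\ldots$. Therefore

$$\Lambda_q=\frac{\log\sqrt d}{b+c},\qquad \Lambda_{Nq}=\frac{\log\sqrt d}{b+\log N+c'}\qquad\text{with } c,c'\in[0.8,1.9].$$

For nonconvex problems, we measure convergence by the gradient mapping $G_\eta(x)=\frac1\eta[x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))]$.

### 3.4 Assumption

The following assumptions are used only in Section 5.

**Assumption 1.** Each $f_a$ is $L$-smooth, $h$ is closed and convex, $P$ has a minimizer $x^*$, and $P$ is finite at the initial point $x^0$.

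**Assumption 2.** Mini-batches are sampled independently and uniformly with replacement. Each call to a protocol uses fresh randomness.

## 4 LOW-PRECISION WITH RANDOM CLIPPING

### 4.1 Unbiased Clipping

The quantizer $Q_{(\delta,b)}$ of [1] sets $\delta=\lambda\|u\|_\infty/q$, clips to the representable range and rounds stochastically. We call the case $\lambda=1$ the *max-norm rule*. In the worst case, no fixed $\lambda$ does much better than sending zero.

**Lemma 1.** *Let $d\ge2$ and $\lambda\in(0,1]$. There is $u\neq0$ such that, for every constant $\beta$,*

$$\mathbf E\|\beta\,Q_{(\delta,b)}(u)-u\|^2\ge\Big(1-\frac{4q}{\sqrt{d-1}}\Big)\|u\|^2 .$$

Our construction rests on two identities.

**Lemma 2.** *For every real $a$,*

$$\int_0^\infty \xi R_K(a/\xi)\,\frac{d\xi}\xi=W_K\,a,\qquad \int_0^\infty\big(\xi R_K(a/\xi)\big)^2\,\frac{d\xi}\xi=W_K\,a^2 .$$

*Moreover, $\big(\int_0^{\xi_0}R_K(a/\xi)\,d\xi\big)^2\le W_K\int_0^{\xi_0}\xi R_K(a/\xi)^2\,d\xi$ for every $\xi_0>0$.*

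When the grid spacing $\xi$ is averaged log-uniformly, clipping and rounding multiply every coordinate by the same factor. This factor can be undone in the transmitted scale.

The measure $d\xi/\xi$ has infinite mass, so Algorithm 1 samples from a range of logarithmic length $\ln\sqrt d+W_K/2$. It handles the two ends of this range separately.

### 4.2 Communication Schemes and Complexities

Suppose that the workers hold integer vectors $k^i\in\{-K,\dots,K\}^d$ on a common grid. They *merge* them into one integer vector $\hat k$ as follows.

**Under (b), with $K=Nq$.** Draw one $J$ uniformly from $\{0,\dots,N-1\}$. In coordinate $j$, worker $i$ sends

$$c^i_j=\operatorname{sign}(k^i_j)\cdot\#\{1\le l\le|k^i_j|:\ l\equiv i+J \pmod N\}\in\{-q,\dots,q\}.$$

The server returns $\hat k=\sum_ic^i$.

**Under (c), with $K=q$.** Worker $i$ sends $k^i$. The server returns $\hat k=\mathrm{SR}(\frac1N\sum_ik^i)$.

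**Lemma 3.** *In both cases $\hat k\in\{-K,\dots,K\}^d$, and*

$$\mathbf E\hat k=\frac1N\sum_ik^i,\qquad \mathbf E\|\hat k\|^2\le\frac1N\sum_i\|k^i\|^2 .$$

Under (b), each worker can thus quantize with $\log N$ more bits than it sends, with no loss in the second-moment bound.

---

**Algorithm 1: Random clipping**

**Input:** $u^1,\dots,u^N$, with $K=Nq$ under (b) and $K=q$ under (c).

1. Compute $\sigma$, and return $0$ if $\sigma=0$. Set
$$A=\Lambda_K+\tfrac32,\qquad M=\sigma\sqrt{12/A},\qquad \xi_0=2Me^{-(A-1)W_K}.$$
2. Write $u^i=w^i+o^i$, where $o^i$ holds the entries of magnitude greater than $M$. Compute $\nu=\frac1N\sum_i\|o^i\|_1$.
3. Set $s_1=\sqrt{(A+\frac12)\sigma^2-AM\nu}$, $\ s_2=\sqrt2\,\nu$ and $p=s_1/(s_1+s_2)$.
4. **Bulk step**, taken with probability $p$.
   - With probability $1-1/A$, draw $\ln\xi$ uniformly from $[\ln\xi_0,\ln(2M)]$. Set $k^i=R_K(w^i/\xi)$ and $\Delta=A\xi$.
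   - Otherwise, set $k^i=\mathrm{SR}\big(\frac1{\xi_0}\int_0^{\xi_0}R_K(w^i/\xi)\,d\xi\big)$ and $\Delta=A\xi_0/W_K$.
   - Merge the $k^i$ and return $\tilde u=\Delta\hat k/p$.
5. **Outlier step**, taken with probability $1-p$.
   - Worker $i$ sends $c^i=\mathrm{SR}(o^i/(N\nu))$, and the server forms $Z=\nu\sum_ic^i$.
   - Under (c), if $Z\ne0$, the server draws $j$ with probability $|Z_j|/\|Z\|_1$ and replaces $Z$ by $\|Z\|_1\operatorname{sign}(Z_j)e_j$.
   - Return $\tilde u=Z/(1-p)$.

---

The branch choices and $\xi$ are common to all workers. With $N=1$, the algorithm is a quantizer. Under (a), each worker runs that quantizer independently.

The integer payloads have the same sizes as in [1]. Steps 1 and 2 each need an exchange of scalars, where [1] needs one in total. For an entry $a$, the average in Step 4 equals $k_0+(a/\xi_0)(W_K-W_{|k_0|})$, where $k_0=R_K(a/\xi_0)$ and $W_0=0$. Given a table of the $W_l$, each worker therefore performs $O(d)$ operations.

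**Table 1.** Worst-case variance. The max-norm orders follow from (2). For $q\ll\sqrt d$, they are attained by one large entry together with entries of size $d^{-1/2}$.

| Scheme | Max-norm rule of [1] | Optimum (Theorem 2) |
|---|---|---|
| (a) Broadcast | $\sqrt d/(Nq)$ | $(\Lambda_q+O(1))/N$ |
| (b) Server, no re-quantizing | $\sqrt d/(\sqrt N\,q)$ | $\Lambda_{Nq}+O(1)$ |
| (c) Server, re-quantizing | $\sqrt{Nd}/q$ | $\Lambda_q+O(1)$ |

### 4.3 Theoretical Analysis

**Theorem 1.** *Algorithm 1 satisfies $\mathbf E\tilde u=\bar u$ and $\mathbf E\|\tilde u\|^2\le(\Lambda_K+2)\sigma^2$.*

This is optimal up to an additive constant.

**Theorem 2.** *Let $d,N\ge1$ and $b\ge2$.*

*(i) The optimal variances satisfy*

$$\Lambda_q-1\le\omega_1\le\Lambda_q+1,\qquad \omega_{\rm(a)}=\omega_1/N,$$

$$\Lambda_{Nq}-1\le\omega_{\rm(b)}\le\Lambda_{Nq}+2,\qquad \Lambda_q-1\le\omega_{\rm(c)}\le\Lambda_q+2 .$$

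*(ii) Every quantizer, biased or not, satisfies*

$$\sup_{u\ne0}\frac{\mathbf E\|Y-u\|^2}{\|u\|^2}\ge\frac{\omega_1}{1+\omega_1}.$$

*An optimal unbiased quantizer exists, and dividing its output by $1+\omega_1$ gives equality.*

*Remarks.* Take $d=10^8$. On $u=(1,d^{-1/2},\dots,d^{-1/2})$, the max-norm rule has relative variance about $5000$ for $b=2$ and about $700$ for $b=4$. With the same messages, Algorithm 1 guarantees $5.61$ and $3.36$ on every vector. On favorable inputs the max-norm rule can be better. A worker can compute that rule's variance and use it whenever it is below our bound, which preserves unbiasedness.

The additive uncertainty in Theorem 2 reflects a real oscillation of the optimum.

**Theorem 3.** *Fix an integer $r\ge0$. Let $d\to\infty$, with $b$ and $N$ depending on $d$. Let $(\omega,K)$ be one of $(\omega_1,q)$, $(\omega_{\rm(b)},Nq)$ and $(\omega_{\rm(c)},q)$. If*

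$$K^r/\sqrt d\to0\qquad\text{and}\qquad K^{r+1}/\sqrt d\to\infty,$$

*then $\omega\to r$.*

*Remarks.* For a single vector, $0.51\log d$ bits give vanishing variance. Both $0.49\log d$ and $0.26\log d$ bits give variance tending to $1$. Under (b), the variance vanishes once $b+\log N-\log\sqrt d\to\infty$, whereas the max-norm rule gains only $\frac12\log N$ bits from the workers.

Encoders with memory cannot remove the dependence on $d$ either.

**Theorem 4.** *Let $d\ge64$ and $r=\lfloor\frac16\log d\rfloor$. There is $u\in\mathbb R^d$ with the following property. If $x$ is a linear combination of $T$ vectors in $\mathcal C_K$ and $\|x-u\|^2\le\|u\|^2/8$, then*

$$T\ge\frac r{2\log(3rK)}.$$

Consider any method whose iterates lie in the span of the low-precision vectors returned by the server. This allows error feedback and momentum. Such a method needs $\Omega(\log d/(\log K+\log\log d))$ rounds even on the objective $\frac12\|x-u\|^2$.

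## 5 LOW-PRECISION SVRG AND ITS ACCELERATION

We now insert the new protocols into standard analyses [19, 20]. Let $\tilde x$ be a reference point whose full gradient is known. Worker $i$ samples a mini-batch $I_i$ of size $B$ and forms

$$u^i=\frac1B\sum_{a\in I_i}[\nabla f_a(x)-\nabla f_a(\tilde x)].$$

The workers run an unbiased protocol of variance $\omega$ and set $v(x,\tilde x)=\tilde u+\nabla f(\tilde x)$. Write $\zeta=\omega+\frac1{NB}$.

**Lemma 4.** *Under Assumption 2, $\mathbf Ev(x,\tilde x)=\nabla f(x)$ and*

$$\mathbf E\|v(x,\tilde x)-\nabla f(x)\|^2\le\frac\zeta n\sum_a\|\nabla f_a(x)-\nabla f_a(\tilde x)\|^2 .$$

LPC-SVRG runs $S$ epochs. Each starts at $x_0=\tilde x$, takes $m$ steps $x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v(x_t,\tilde x))$, and then sets $\tilde x=x_m$. The output is drawn uniformly from the $T=Sm$ points at which steps were taken.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. If $\eta=\rho/L$, $0<\rho<\frac12$ and $m^2\rho^2\zeta\le1$, then*

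$$\mathbf E\|G_\eta(x_{\rm out})\|^2\le\frac{2L\,(P(x^0)-P(x^*))}{\rho(1-2\rho)T}.$$

Because $v$ is unbiased, Katyusha momentum [20] can use it directly.

---

**Algorithm 2: Acceleration without double sampling**

1. Set $y_0=z_0=\tilde x^0=x^0$.
2. For each epoch $s=0,\dots,S-1$, compute $\nabla f(\tilde x^s)$. For $t=sm,\dots,sm+m-1$, set
$$\begin{aligned}x_{t+1}&=\tau_1z_t+\tau_2\tilde x^s+(1-\tau_1-\tau_2)y_t,\\ z_{t+1}&=\operatorname{prox}_{\alpha h}\big(z_t-\alpha\, v(x_{t+1},\tilde x^s)\big),\\ y_{t+1}&=x_{t+1}+\tau_1(z_{t+1}-z_t).\end{aligned}$$
End the epoch with $\tilde x^{s+1}=\frac1m\sum_{t=1}^my_{sm+t}$.
3. Output $x_{\rm out}=\frac1{Sm}\sum_{t=1}^{Sm}y_t$.

---

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, each $f_a$ is convex, and $h$ is $\mu$-strongly convex. Put $L'=(1+2m\zeta)L$ and*

$$\tau_1=\tfrac12\min\{1,\sqrt{\mu/L'}\},\qquad\tau_2=\frac1{2m},\qquad\alpha=\frac1{2\tau_1L'},\qquad S=\Big\lceil\frac4{m\tau_1}\Big\rceil.$$

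*Then $\mathbf EP(x_{\rm out})-P(x^*)\le\frac12(P(x^0)-P(x^*))$. With restarts, the expected gap is reduced by a factor $\epsilon$ in*

$$O\Big(\big(m+\sqrt{(1+m\zeta)L/\mu}\,\big)\log\tfrac1\epsilon\Big)$$

*iterations.*

For $m=O(L/\mu)$, ALPC-SVRG takes $O(\sqrt{mL/\mu}\log\frac1\epsilon)$ iterations [1, Theorem 3]. Theorem 6 matches this whenever $\omega=O(1)$. Combining with Theorem 2 gives the following.

**Corollary 1.** *Fix $\varepsilon>0$. Random clipping gives $\omega=O_\varepsilon(1)$, and hence the rate of ALPC-SVRG, in each of these cases:*

- *$b\ge\varepsilon\log d$, under any scheme;*
- *$b=2$ and $N\ge\ln d$, under (a);*
- *$b=2$ and $N\ge d^{\varepsilon}$, under (b).*

For constant variance at $b=2$, the max-norm rule needs $N=\Omega(\sqrt d)$ under (a) and $N=\Omega(d)$ under (b).

## 6 CONCLUSION

The optimal variance of the scaled-integer format is logarithmic in the dimension. Random clipping attains it up to an additive constant under all three communication schemes, and the optimum tends to an integer staircase when $b$ is proportional to $\log d$. These are worst-case results, and we have not evaluated them experimentally. We do not claim that the iteration counts in Section 5 are optimal. The shape of the transitions between the steps of the staircase remains open.

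# Supplementary Materials

## A Proof of Lemmas 1–3

***Proof of Lemma 1.*** Let $d'=d-1$, $a=\min\{\lambda,\sqrt{\lambda/d'}\}$ and $u=(1,a,\dots,a)$. Write $Y=Q_{(\delta,b)}(u)$, where $\delta=\lambda/q$. Then $Y_1=\lambda$ and the other coordinates are unbiased, so

$$\langle\mathbf EY,u\rangle=\lambda+d'a^2\le2\lambda.$$

Each $Y_j$ is an integer multiple of $\delta$, so $Y_j^2\ge\delta|Y_j|$. Since $a\ge\lambda/\sqrt{d'}$, we get $\mathbf E\|Y\|^2\ge d'a\delta\ge\sqrt{d'}\lambda^2/q$. Hence

$$\min_\beta\mathbf E\|\beta Y-u\|^2=\|u\|^2-\frac{\langle\mathbf EY,u\rangle^2}{\mathbf E\|Y\|^2}\ge\|u\|^2-\frac{4q}{\sqrt{d'}}.$$

The claim follows from $\|u\|\ge1$. ∎

***Proof of Lemma 2.*** By symmetry, take $a\ge0$. Let $\chi_l=\mathbf 1[\xi\le a/(l-\frac12)]$. These indicators are nonincreasing in $l$, so $R_K(a/\xi)=\sum_l\chi_l$ and $R_K(a/\xi)^2=\sum_l(2l-1)\chi_l$. With $a_l=\min\{\xi_0,a/(l-\frac12)\}$, integration gives

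$$\int_0^{\xi_0}R_K(a/\xi)\,d\xi=\sum_{l=1}^Ka_l,\qquad\int_0^{\xi_0}\xi R_K(a/\xi)^2\,d\xi=\sum_{l=1}^K(l-\tfrac12)a_l^2 .$$

Taking $\xi_0=\infty$ proves the identities. The inequality is Cauchy–Schwarz with weights $l-\frac12$. ∎

***Proof of Lemma 3.*** The range of $\hat k$ is immediate. For the moments, it suffices to treat one coordinate.

Under (b), let $i(l)$ be the worker with $i(l)+J\equiv l\pmod N$. For each $l$, this worker is uniformly distributed. Put $\chi_l=\mathbf 1[|k^{i(l)}|\ge l]$. Then

$$\hat k=\sum_{l=1}^{Nq}\operatorname{sign}(k^{i(l)})\chi_l,$$

and taking expectations gives $\mathbf E\hat k=\frac1N\sum_ik^i$. Any $j$ distinct positive odd integers sum to at least $j^2$, so

$$\hat k^2\le\Big(\sum_l\chi_l\Big)^2\le\sum_l(2l-1)\chi_l.$$

The right side has expectation $\frac1N\sum_i\sum_{l\le|k^i|}(2l-1)=\frac1N\sum_i(k^i)^2$.

Under (c), the mean follows from (2). The function $\psi(a)=\mathbf E\,\mathrm{SR}(a)^2$ interpolates $a^2$ linearly between integers, so it is convex. Jensen's inequality gives $\psi(\frac1N\sum_ik^i)\le\frac1N\sum_i(k^i)^2$. ∎

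## B Proof of Theorem 1

**Lemma 5.** *For any vectors $o^i$, let $\nu=\frac1N\sum_i\|o^i\|_1$. The vector $Z$ of the outlier step, taken to be $0$ if $\nu=0$, satisfies $\mathbf EZ=\frac1N\sum_io^i$ and $\mathbf E\|Z\|^2\le2\nu^2$.*

*Proof.* Assume $\nu>0$. The entries of $o^i/(N\nu)$ lie in $[-1,1]$, so the messages are ternary. The mean follows from (2), and the sampling under (c) preserves it.

The variable $X=\sum_i\|c^i\|_1$ is a sum of independent Bernoulli variables with total mean $1$, so $\mathbf EX^2\le2$. Under either scheme, $\|Z\|\le\nu X$. ∎

***Proof of Theorem 1.*** Write $W=W_K\ge2$. Every nonzero entry of $o^i$ exceeds $M$ in magnitude, so

$$0\le\frac1N\sum_i\|w^i\|^2\le\sigma^2-M\nu. \tag{3}$$

In particular, $s_1$ is real and positive.

Condition on the bulk step. Since $\ln(2M/\xi_0)=(A-1)W$, its first branch gives $\xi$ the sub-probability density $1/(AW\xi)$ on $[\xi_0,2M]$.

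Let $a$ be an entry of some $w^i$, and let $k$ be the corresponding integer. Since $|a|\le M$, we have $R_K(a/\xi)=0$ for $\xi>2M$. By Lemma 2,

$$\mathbf E[\Delta k]=\frac1W\int_{\xi_0}^{2M}R_K(a/\xi)\,d\xi+\frac1W\int_0^{\xi_0}R_K(a/\xi)\,d\xi=a .$$

By (2) and Lemma 2,

$$\begin{aligned}\mathbf E(\Delta k)^2&\le\frac AW\int_{\xi_0}^{2M}\xi R_K(a/\xi)^2\,d\xi+\frac A{W^2}\Big(\int_0^{\xi_0}R_K(a/\xi)\,d\xi\Big)^2+\frac{A\xi_0^2}{4W^2}\\&\le Aa^2+\frac{A\xi_0^2}{4W^2}.\end{aligned}$$

Since $(A-1)W=\ln\sqrt d+W/2$, we have $\xi_0^2=4M^2e^{-W}/d$. Therefore

$$d\cdot\frac{A\xi_0^2}{4W^2}=\frac{12e^{-W}}{W^2}\,\sigma^2\le\frac{3}{e^2}\,\sigma^2<\frac{\sigma^2}2 .$$

Sum over coordinates and average over workers. Apply Lemma 3 conditionally on $\Delta$ and the $k^i$, and use (3). This gives

$$\mathbf E[\Delta\hat k]=\frac1N\sum_iw^i,\qquad \mathbf E\|\Delta\hat k\|^2\le A(\sigma^2-M\nu)+\frac{\sigma^2}2=s_1^2.$$

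Now remove the conditioning. By Lemma 5, $\mathbf E\tilde u=\bar u$ and

$$\mathbf E\|\tilde u\|^2\le\frac{s_1^2}p+\frac{s_2^2}{1-p}=(s_1+s_2)^2,$$

where the second term is omitted if $\nu=0$.

Finally, put $s=\sigma\sqrt{A+1/2}$. Concavity of the square root and $A\ge1$ give

$$s_1\le s-\frac{AM\nu}{2s}=s-\nu\sqrt{\frac{3A}{A+1/2}}\le s-s_2 .$$

Thus $\mathbf E\|\tilde u\|^2\le s^2=(\Lambda_K+2)\sigma^2$. ∎

## C Proof of Theorem 2

For $u\ne0$, $a\ge0$ and $\delta>0$, define

$$\gamma_K(u)=\max_{0\ne y\in\mathcal C_K}\frac{\langle u,y\rangle^2}{\|u\|^2\|y\|^2},\qquad\varphi_\delta(a)=\max_{k\in\{0,\dots,K\}}(2\delta ka-\delta^2k^2).$$

**Lemma 6.** *Every random $Y\in\mathcal C_K$ with $\mathbf EY=u$ satisfies $\mathbf E\|Y-u\|^2\ge(1/\gamma_K(u)-1)\|u\|^2$. Moreover,*

$$\gamma_K(u)\|u\|^2=\sup_{\delta>0}\sum_j\varphi_\delta(|u_j|). \tag{4}$$

*Proof.* We have $\|u\|^2=\mathbf E\langle u,Y\rangle\le\sqrt{\gamma_K(u)}\,\|u\|\,(\mathbf E\|Y\|^2)^{1/2}$, which proves the first claim.

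Both sides of (4) equal $\sup_{y\in\mathcal C_K}(2\langle u,y\rangle-\|y\|^2)$. For the left side, optimize the length of $y$ first. For the right side, optimize its integers first. ∎

***Proof of Theorem 2(i).*** The increments of $2\delta ka-\delta^2k^2$ decrease in $k$, so

$$\varphi_\delta(a)=\sum_{l=1}^K\big(2\delta a-(2l-1)\delta^2\big)_+.$$

This function is nondecreasing in $a$. Take $u_j=j^{-1/2}$. For every $\delta$,

$$\sum_j\varphi_\delta(u_j)\le\sum_{l=1}^K\int_0^\infty\Big(\frac{2\delta}{\sqrt x}-(2l-1)\delta^2\Big)_+dx=\sum_{l=1}^K\frac4{2l-1}=2W_K .$$

Since $\|u\|^2\ge\ln d$, (4) gives $1/\gamma_K(u)\ge\Lambda_K$.

Give this vector to every worker, so that $\bar u=u$ and $\sigma=\|u\|$. Lemma 6 gives the lower bounds on $\omega_1$ and $\omega_{\rm(c)}$ with $K=q$, and the lower bound on $\omega_{\rm(b)}$ with $K=Nq$.

The upper bounds follow from Theorem 1 and $\mathbf E\|\tilde u-\bar u\|^2=\mathbf E\|\tilde u\|^2-\|\bar u\|^2$. For $N=1$ we have $\|\bar u\|=\sigma$, which gives the stronger bound on $\omega_1$.

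Under (a), independent quantizers give $\omega_{\rm(a)}\le\omega_1/N$. Conversely, take $u^2=\dots=u^N=0$. A quantizer of finite variance maps $0$ to $0$. The error is therefore $\mathbf E\|Y-u^1\|^2/N^2$, where $Y$ is the first worker's output, while $\sigma^2=\|u^1\|^2/N$. Taking the supremum over $u^1$ gives $\omega_{\rm(a)}\ge\omega_1/N$. ∎

***Proof of Theorem 2(ii).*** Let $\gamma=\min_{u\ne0}\gamma_q(u)>0$, and let $\mathcal S$ be the finite symmetric set of unit vectors in $\mathcal C_q$. The support function of its convex hull is at least $\sqrt\gamma$ in every unit direction. The hull therefore contains the ball of radius $\sqrt\gamma$.

Consequently, every $u$ is the mean of a random vector in $(\|u\|/\sqrt\gamma)\,\mathcal S$. This quantizer has variance $1/\gamma-1$. It is optimal by Lemma 6, so $\gamma=1/(1+\omega_1)$.

The squared distance from $u$ to $\mathcal C_q$ is $(1-\gamma_q(u))\|u\|^2$, which proves the lower bound for arbitrary quantizers. For an optimal unbiased $Y$,

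$$\mathbf E\|\gamma Y-u\|^2\le(\gamma-2\gamma+1)\|u\|^2=(1-\gamma)\|u\|^2. \qquad ∎$$

## D Proof of Theorem 3

**Lower bound.** The case $r=0$ is trivial. For $r\ge1$, let $g=\lfloor(d/2)^{1/(2r)}\rfloor$. Then $K/g\to0$, and for large $d$ we have $g\ge2$ and $\sum_{l=0}^rg^{2l}\le d$.

Let $u$ have disjoint blocks $l=0,\dots,r$, where block $l$ consists of $g^{2l}$ entries equal to $g^{-l}$. All other entries are zero, so $\|u\|^2=r+1$.

Fix $\delta$. A block with entries $a$ contributes $\varphi_\delta(a)/a^2$ to the sum in (4). This contribution is zero if $a\le\delta/2$, and it is always at most $\min\{1,2K\delta/a\}$.

Order the blocks with $a>\delta/2$ by increasing $a$. The first contributes at most $1$. The $i$-th block after it has $a>g^i\delta/2$, and so contributes at most $4K/g^i$. Giving $u$ to every worker, Lemma 6 yields

$$\omega\ge\frac{r+1}{1+4K/(g-1)}-1\longrightarrow r .$$

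**Upper bound.** It suffices to treat (b) and (c), since $N=1$ gives a quantizer. Assume $\sigma>0$, and now put

$$H=\big(K^{r+1}/\sqrt d\big)^{1/2},\qquad g=(H\sqrt d)^{1/(r+1)},\qquad\theta_l=g^l\sigma/\sqrt d .$$

Then $H\to\infty$ and $g/K=H^{-1/(r+1)}\to0$. Take $d$ large enough that $H\ge2$.

Split $u^i=\sum_{l=0}^rw^{i,l}+o^i$ according to the magnitudes of its entries. Band $0$ is $[0,\theta_1]$, and band $l\ge1$ is $(\theta_l,\theta_{l+1}]$. The outliers $o^i$ are the entries above $\theta_{r+1}=H\sigma$.

Put $\nu_l=\frac1N\sum_i\|w^{i,l}\|_1$. Cauchy–Schwarz gives $\theta_0\nu_0\le\sigma^2$, and the lower band edges give $\sum_{l\ge1}\theta_l\nu_l\le\sigma^2$. Hence

$$\sum_{l=0}^r\theta_{l+1}\nu_l\le2g\sigma^2. \tag{5}$$

*Sending one band.* To send band $l$, worker $i$ transmits $c^i=\mathrm{SR}(qw^{i,l}/\theta_{l+1})$. The server forms

$$Z_l=\frac{\theta_{l+1}}{Nq}\sum_ic^i\quad\text{under (b)},\qquad Z_l=\frac{\theta_{l+1}}q\,\mathrm{SR}\Big(\frac1N\sum_ic^i\Big)\quad\text{under (c)}.$$

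In both cases $\mathbf EZ_l=\frac1N\sum_iw^{i,l}$. By (2), the workers' rounding contributes variance at most $\theta_{l+1}\nu_l/(Nq)$. The server's rounding under (c) adds at most $\theta_{l+1}\nu_l/q$. Under either scheme,

$$\mathbf E\|Z_l-\mathbf EZ_l\|^2\le2\theta_{l+1}\nu_l/K. \tag{6}$$

*Choosing a band.* Let $Y=(r+1)Z_l$ with $l$ uniform on $\{0,\dots,r\}$. Its mean is $\bar w=\frac1N\sum_{i,l}w^{i,l}$.

Fix a coordinate $j$ and write $a_l=(\mathbf EZ_l)_j$. The variance due to the choice of $l$ is

$$r\sum_la_l^2-\sum_{l\ne l'}a_la_{l'}\le r\Big(\sum_l|a_l|\Big)^2\le\frac rN\sum_i(u^i_j)^2 .$$

For $r=0$, all three expressions vanish. Adding the rounding variance from (5) and (6), we obtain

$$\mathbf E\|Y-\bar w\|^2\le V\sigma^2,\qquad V=r+4(r+1)g/K .$$

*Adding the outliers.* We have $\nu=\frac1N\sum_i\|o^i\|_1\le\sigma/H$. Let $Z$ be as in Lemma 5. Return $HZ$ with probability $1/H$, and return $Y/(1-1/H)$ otherwise. This protocol is unbiased.

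Both $\|\bar w\|$ and $\|\bar u\|$ are at most $\sigma$, and $\|\bar u-\bar w\|\le\nu$. Thus $\|\bar w\|^2-\|\bar u\|^2\le2\sigma^2/H$. Using $1/(1-1/H)\le1+2/H$, we conclude that

$$\begin{aligned}\mathbf E\|\tilde u-\bar u\|^2&\le\Big(1+\frac2H\Big)(V\sigma^2+\|\bar w\|^2)+2H\nu^2-\|\bar u\|^2\\&\le\Big(V+\frac{2V+6}H\Big)\sigma^2 .\end{aligned}$$

The last coefficient tends to $r$. ∎

## E Proof of Theorem 4

Let $u$ have disjoint blocks $l=0,\dots,r-1$, where block $l$ consists of $64^l$ entries equal to $8^{-l}$. These use at most $64^r\le d$ coordinates. All other entries are zero, so $\|u\|^2=r$.

If $\|x-u\|^2\le r/8$, then at least $p=\lceil r/2\rceil$ blocks have squared error at most $1/4$. Each such block $l$ contains a coordinate with $x_j\in[\frac12 8^{-l},\frac32 8^{-l}]$. Choose one such coordinate from each of $p$ blocks. In decreasing order, each chosen value is at least $8/3$ times the next. Their $2^p$ subset sums are therefore distinct.

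Write $x=\sum_{t=1}^T\beta_tk^t$ with $k^t\in\{-K,\dots,K\}^d$. Every subset sum has the form $\langle\beta,z\rangle$ with $z\in\{-pK,\dots,pK\}^T$. Hence

$$2^p\le(2pK+1)^T\le(3rK)^T,$$

and taking logarithms proves the theorem. ∎

## F Proof of Lemma 4 and Theorems 5–6

***Proof of Lemma 4.*** Let $\mathcal V=\frac1n\sum_a\|\nabla f_a(x)-\nabla f_a(\tilde x)\|^2$. The vector $\bar u$ is an average of $NB$ independent terms. It has mean $\nabla f(x)-\nabla f(\tilde x)$ and variance at most $\mathcal V/(NB)$.

Given the samples, $\tilde u$ has mean $\bar u$ and variance at most $\omega\sigma^2$. Jensen's inequality gives $\mathbf E\sigma^2\le\mathcal V$. Adding the two variances proves the claim. ∎

***Proof of Theorem 5.*** We use the following one-step inequality from the proof of Theorem 5 in [19], restated in the proof of Theorem 2 in [1]. For $x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v_t)$ and $\eta=\rho/L$,

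$$\mathbf EP(x_{t+1})\le\mathbf E\Big[P(x_t)+\frac\eta2\|v_t-\nabla f(x_t)\|^2-\frac{\eta(1-2\rho)}2\|G_\eta(x_t)\|^2-\frac{1-\rho}{2\eta}\|x_{t+1}-x_t\|^2\Big].$$

Within an epoch, Lemma 4 gives $\mathbf E\|v_t-\nabla f(x_t)\|^2\le\zeta L^2\,\mathbf E\|x_t-x_0\|^2$. Cauchy–Schwarz gives

$$\sum_{t<m}\|x_t-x_0\|^2\le\frac{m^2}2\sum_{t<m}\|x_{t+1}-x_t\|^2.$$

After summing over the epoch, the coefficient of $\sum_t\mathbf E\|x_{t+1}-x_t\|^2$ is at most $\frac1{2\eta}(m^2\rho^2\zeta/2+\rho-1)\le0$. Drop this term, sum over the epochs, and divide by $T\eta(1-2\rho)/2$. ∎

***Proof of Theorem 6.*** Fix an iteration and abbreviate $x=x_{t+1}$, $\tilde x=\tilde x^s$ and $e=v(x,\tilde x)-\nabla f(x)$. Let $\ell$ be the linearization of $f$ at $x$, and let $D=f(\tilde x)-\ell(\tilde x)\ge0$.

Since $f_a$ is convex and $L$-smooth,

$$\|\nabla f_a(x)-\nabla f_a(\tilde x)\|^2\le2L\big[f_a(\tilde x)-f_a(x)-\langle\nabla f_a(x),\tilde x-x\rangle\big].$$

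Conditionally on the past, Lemma 4 therefore gives $\mathbf Ee=0$ and $\mathbf E\|e\|^2\le2L\zeta D$.

We have $y_{t+1}=\tau_1z_{t+1}+\tau_2\tilde x+(1-\tau_1-\tau_2)y_t$. Smoothness and convexity give

$$\begin{aligned}P(y_{t+1})\le{}&(1-\tau_1-\tau_2)P(y_t)+\tau_2\big(P(\tilde x)-D\big)\\&+\tau_1(\ell+h)(z_{t+1})+\frac{L\tau_1^2}2\|z_{t+1}-z_t\|^2.\end{aligned}$$

Optimality of the proximal step and $\ell(x^*)\le f(x^*)$ give

$$(\ell+h)(z_{t+1})\le P(x^*)-\langle e,z_{t+1}-x^*\rangle+\frac{\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2-\|z_{t+1}-z_t\|^2}{2\alpha}.$$

The term $\langle e,z_t-x^*\rangle$ has mean zero, and

$$-\langle e,z_{t+1}-z_t\rangle\le\alpha\|e\|^2+\frac1{4\alpha}\|z_{t+1}-z_t\|^2.$$

Combining these inequalities, the coefficient of $\|z_{t+1}-z_t\|^2$ is $\tau_1^2(L-L')/2\le0$. The noise term satisfies $\tau_1\alpha\,\mathbf E\|e\|^2\le(L\zeta/L')D\le\tau_2D$. Writing $\Phi(y)=\mathbf EP(y)-P(x^*)$, we obtain

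$$\Phi(y_{t+1})\le(1-\tau_1-\tau_2)\Phi(y_t)+\tau_2\Phi(\tilde x^s)+\tau_1^2L'\,\mathbf E\big[\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2\big].$$

Sum over $t<Sm$ and use $m\Phi(\tilde x^{s+1})\le\sum_{t=1}^m\Phi(y_{sm+t})$. This gives

$$\tau_1\sum_{t=1}^{Sm}\Phi(y_t)\le(1+m\tau_2)\Phi(x^0)+\tau_1^2L'\|x^0-x^*\|^2\le2\Phi(x^0).$$

The last step uses $m\tau_2=\frac12$, $\tau_1^2L'\le\mu/4$ and $\|x^0-x^*\|^2\le2\Phi(x^0)/\mu$.

Since $\tau_1Sm\ge4$, convexity gives $\Phi(x_{\rm out})\le\Phi(x^0)/2$. Each run takes $Sm\le m+4/\tau_1$ iterations, which gives the stated total. ∎
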